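# The Price of Low-Rank Preconditioning: Minimax Rates for Sketched Matrix Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched variants of Shampoo and ASGO precondition an $m\times n$ variable with a multiple of the identity plus a matrix of rank $\tau$. Their known convergence rates either depend on $m$ or measure the minimizer in the Frobenius norm, whereas full preconditioning is dimension-free in the spectral norm. We determine how much of this loss is unavoidable. We study all deterministic methods that query linear combinations of past gradients and of rank-$\tau$ corrections, adding one correction per round, with unlimited memory and computation. For smooth convex objectives whose smoothness matrix has trace $\Lambda$ and whose minimizer has spectral norm at most $D$, the minimax error after $T$ rounds is $\Theta(\Lambda D^2\min\{1,m/(\tau T^2)\})$ when $n$ is large enough. We also characterize the minimax error for every individual spectrum, for smooth and non-smooth objectives, up to powers of $\log m$. In particular, for eigenvalues $i^{-\alpha}$ and fixed $\tau$, polynomial dependence on $m$ can be avoided exactly when $\alpha\ge3$ in the smooth case and $\alpha\ge2$ in the non-smooth case.

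## 1 Introduction

Structured preconditioners exploit the fact that many optimization variables are matrices. A prominent example is ASGO, also called one-sided Shampoo (An et al., 2025; Xie et al., 2025a). Suppose that $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and $1$-smooth in the norm $\|X\|_L=\operatorname{tr}(X^\top LX)^{1/2}$. Then ASGO has error $O(D_2^2\operatorname{tr}(L)/T)$, where $D_2$ bounds the *spectral* distance from the iterates to a minimizer. The spectral norm can be $\sqrt m$ times smaller than the Frobenius norm, which is the source of the advantage over gradient descent.

To lower the cost of ASGO, Yang, Wan, Wang, and Zhang (2026) compress its preconditioner with frequent directions (FD) of sketching size $\tau$. Their method, S-ASGO, has two versions. Let $\rho_{1:T}$ be the total mass discarded by FD. The mirror descent version keeps the spectral norm but pays a term proportional to $m\sqrt{\rho_{1:T}}$. The primal-dual version removes the factor $m$ but depends on the Frobenius norm $D_F$ of the minimizer. They present this as a trade-off between two algorithms. This leaves a basic question: *what is the best rate in the spectral norm that a rank-$\tau$ preconditioning scheme can achieve?*

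We answer this question for a class that contains all of their algorithms. A *rank-$\tau$ method* chooses one matrix of rank at most $\tau$ in each round, and queries any linear combination of these matrices and the past gradients. The class is generous. Full-rank gradient steps are free, and the corrections accumulate, so any matrix can be assembled in $\lceil m/\tau\rceil$ rounds. A lower bound for long horizons therefore cannot come from counting ranks.

**Table 1.** Errors for smooth convex objectives with exact gradients. Here $\Lambda=\operatorname{tr}(L)$, the minimizer has spectral norm at most $D$, and $\Phi_2$ is defined in (1).

| Method | Rank | Error |
|---|---|---|
| ASGO (An et al., 2025; Xie et al., 2025a) | $m$ | $O(D_2^2\Lambda/T)$ |
| ASGO with acceleration (Xie et al., 2025b) | $m$ | $\tilde O(D_2^2\Lambda/T^2)$ |
| S-ASGO, mirror descent (Yang et al., 2026) | $\tau$ | $O((D_2^2\Lambda+mD_2\sqrt{\rho_{1:T}})/T)$ |
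| S-ASGO, primal-dual (Yang et al., 2026) | $\tau$ | $O((D_F^2\Lambda+D_F\sqrt{\rho_{1:T}})/T)$ |
| **Minimax, worst $L$** (Theorem 2) | $\tau$ | $\Theta(D^2\Lambda\min\{1,m/(\tau T^2)\})$ |
| **Minimax, every $L$** (Theorems 1 and 4) | $\tau$ | $\tilde\Theta(D^2\Phi_2)$ |

Table 1 compares the rates. Our contributions are as follows.

1. For every $L$ and $T$, we prove lower bounds for smooth and non-smooth objectives (Theorem 1). We match them, up to powers of $\log m$, with a deterministic rank-$\tau$ method (Theorem 4).
2. For smooth objectives and the worst $L$ of a given trace, we find the minimax error up to an absolute constant (Theorem 2). Rank $\tau$ multiplies the number of rounds by $\Theta(\sqrt{m/\tau})$. For non-smooth objectives the factor is $\tilde\Theta(m/\tau)$.
3. We show that the trade-off between the two versions of S-ASGO cannot be removed. A guarantee in terms of $D$ that keeps the leading term of ASGO needs a coefficient $\tilde\Omega(\sqrt{m\tau})$ in front of $\sqrt{\rho_{1:T}}$ when $\tau\ll m$ (Corollary 3).

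**Organization.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the lower bounds, and Section 5 gives the matching method. Section 6 contains all proofs, and Section 7 concludes.

## 2 Related Work

We first review the algorithms to which our bounds apply, and then the closest lower bounds.

### 2.1 Structured and Sketched Preconditioners

Full-matrix AdaGrad (Duchi et al., 2011) is too expensive for large models. Shampoo (Gupta et al., 2018) replaces its preconditioner by a Kronecker product, and ASGO keeps only one factor. Xie et al. (2025b) show that such methods can be accelerated under the smoothness condition used here.

Preconditioners of the form "scalar plus low rank" appear in Gonen and Shalev-Shwartz (2015). Feinberg et al. (2023) maintain them online with FD (Ghashami et al., 2016), for both AdaGrad and Shampoo. Yang et al. (2026) develop primal-dual versions, introduce S-ASGO, and derive offline rates. GaLore (Zhao et al., 2024) instead makes the entire update low-rank. These works analyze particular algorithms.

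### 2.2 Lower Bounds for First-Order Methods

The resisting oracle and the chain of orthogonal affine pieces are due to Nemirovski and Yudin (1983). The linear span model is standard (Nesterov, 2018). Guzmán and Nemirovski (2015) obtain smooth hard instances by smoothing such a chain, and we use this idea as well. Lai et al. (2026) study oracle complexity in operator-norm geometry without a rank restriction. Tao et al. (2026) separate two specific methods, Muon and SGD. In lower bounds for compressed optimization (He et al., 2023), the gradients themselves pass through a compressor, whereas our methods may use them in full.

The closest result we know is that of Wan and Fang (2026). For streaming linear regression with power-law spectra, they prove a nearly tight rank-dependent lower bound for momentum methods with a *fixed* scalar-plus-low-rank preconditioner and non-increasing step sizes. We treat general convex objectives of a matrix variable and arbitrary spectra. The low-rank part may change adaptively in every round, as it does under FD. To our knowledge, no rank-dependent lower bound was known for this class.

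## 3 Preliminaries

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The matrix $L\in\mathbb R^{m\times m}$ is positive definite. Our definitions are invariant under rotations of the rows, so we take $L=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1\ge\dots\ge\lambda_m$. Throughout, $1\le\tau\le m$, $T\ge1$, $D>0$, and $\kappa=\lfloor\log_2m\rfloor+1$. Note that $\sum_{i\le m}1/i\le\kappa$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

An index $p\in\{1,2\}$ distinguishes the non-smooth and smooth cases.

**Assumption 1** (The class $\mathcal F_p$). The function $f:\mathbb R^{m\times n}\to\mathbb R$ is convex and has a minimizer $X^*$ with $\|X^*\|_2\le D$. If $p=1$, every subgradient $G$ satisfies $\|G\|_{L^{-1}}\le1$. If $p=2$, then $f$ is differentiable and $\|\nabla f(X)-\nabla f(Y)\|_{L^{-1}}\le\|X-Y\|_L$ for all $X,Y$.

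**Definition** (Rank-$\tau$ method). In round $t=1,\dots,T$, the method chooses a matrix $K_t$ of rank at most $\tau$ and a point
$$X_t\in\operatorname{span}\{G_1,\dots,G_{t-1},K_1,\dots,K_t\}.$$
It receives $f(X_t)$ and a subgradient $G_t\in\partial f(X_t)$. After round $T$, it returns an *arbitrary* matrix $\hat X$. All choices are deterministic functions of the earlier answers and of $L,D,T$.

We write $\mathcal E_p(L)$ for the minimax error. It is the infimum, over rank-$\tau$ methods, of the supremum of $f(\hat X)-f(X^*)$ over $f\in\mathcal F_p$ and subgradient oracles.

**Examples.** A power of $BB^\top+aI$, with $B\in\mathbb R^{m\times\tau}$ and $a>0$, is a multiple of $I$ plus a matrix of rank at most $\tau$. Hence both versions of S-ASGO are rank-$\tau$ methods, as is its practical variant with momentum and normalization. For the same reason, S-Shampoo and FTSL-Shampoo are rank-$2\tau$ methods. The vectorized methods FTSL and FTFSL stay in the span of the gradients. GaLore is also covered, whereas Muon, Adam and unsketched ASGO are not when $\tau<m$.

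**Frequent directions.** Starting from $C_0=0$, FD lets $\rho_t$ be the $\tau$-th largest eigenvalue of $C_{t-1}+G_tG_t^\top$. It then takes $C_t$ to be the positive part of $C_{t-1}+G_tG_t^\top-\rho_tI$. We write $\rho_{1:T}=\sum_{t\le T}\rho_t$ and $S_T=\sum_{t\le T}G_tG_t^\top$.

## 4 Lower Bounds for Sketched Preconditioned Methods

We first state a bound for every spectrum, then sharpen it for the worst spectrum, and finally apply it to S-ASGO.

### 4.1 A Bound for Every Spectrum

The minimax error is governed by
$$\Phi_p=\sum_{i=1}^m\phi_i,\qquad \phi_i=\min_{1\le k\le i}\ \lambda_k\,\min\Big\{1,\frac{\lceil k/\tau\rceil}{T}\Big\}^{p}.\tag{1}$$
To read this formula, consider row $i$. A method can use step size $1/\lambda_k$ on this row after removing the first $k-1$ rows from the gradient. Each such step takes about $\lceil k/\tau\rceil$ rounds. The quantity $\phi_i$ corresponds to the best choice of $k$, or to leaving the row untouched. For $\tau=m$, we recover $\Phi_p=\operatorname{tr}(L)/T^p$.

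**Theorem 1.** *Let $p\in\{1,2\}$ and $n\ge100(m+\kappa\tau T)$. For every $L\succ0$,*
$$\mathcal E_p(L)\ \ge\ c\,\big(D^2\Phi_p/\kappa^{p+2}\big)^{p/2}.$$

The hard instance starts from the classical chain of orthogonal directions, which a first-order method discovers one per round. We expand the chain in a Haar basis along the time axis and give each time scale its own block of rows. Short scales occupy a few rows of large curvature. The longest scale occupies many rows of small curvature and carries the minimizer.

A full preconditioner damps the short scales and passes many links of the chain at once. For a rank-$\tau$ method, each Haar component expires before the method can isolate it. To enforce this, the adversary deletes from every component the $\tau$ row directions that the method has just touched. The deletions destroy the orthogonality of the Haar system. The main step of the proof is a recursion on the amplitudes that restores orthogonality exactly.

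### 4.2 The Worst Spectrum

For smooth objectives and the worst $L$, all logarithmic factors can be removed.

**Theorem 2.** *Let $\Lambda>0$ and $n\ge40(m+T\sqrt{m\tau})$. Then*
$$c\,\Lambda D^2\min\Big\{1,\frac{m}{\tau T^2}\Big\}\ \le\ \sup_{\operatorname{tr}(L)=\Lambda}\mathcal E_2(L)\ \le\ 4\,\Lambda D^2\min\Big\{1,\frac{m}{\tau T^2}\Big\}.$$
*The lower bound holds for a single $L$ that does not depend on $T$.*

**Remark 1.** During the first $\sqrt{m/\tau}$ rounds, no rank-$\tau$ method improves on the trivial bound $\Lambda D^2/2$ by more than a constant factor. This already holds for $n=80m$. Over the same horizon, full preconditioning gains a factor of order $m/\tau$.

**Remark 2.** For $p=1$ and $\operatorname{tr}(L)=\Lambda$, we have $\phi_i\le\min\{\lambda_i,\lambda_{\min\{i,\tau\}}/T\}$, so $\Phi_1\le\Lambda\min\{1,2m/(\tau T)\}$. The spectrum $\lambda_i\propto1/i$ attains this bound up to a factor $2\kappa$. By Theorems 1 and 4, the worst-case non-smooth error is $\tilde\Theta\big(D\sqrt{\Lambda\min\{1,m/(\tau T)\}}\big)$. Up to logarithms, nothing beats assembling each fully preconditioned step over $m/\tau$ rounds.

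### 4.3 Application to S-ASGO

The next result rules out combining the advantages of the two versions of S-ASGO.

**Corollary 3.** *Let $T\ge m/\tau$ and $n\ge100(m+\kappa\tau T)$. Suppose that, for some $\gamma_1,\gamma_2\ge0$, a rank-$\tau$ method guarantees*
$$f(\hat X)-f(X^*)\le\frac DT\Big(\gamma_1\operatorname{tr}(S_T^{1/2})+\gamma_2\sqrt{\rho_{1:T}}\Big)$$
*for all Lipschitz convex $f$ with a minimizer satisfying $\|X^*\|_2\le D$. Then $\tau\gamma_1+\gamma_2\ge c\sqrt{m\tau}/\kappa^2$.*

**Remark 3.** Since $D_F\le\sqrt mD$, the primal-dual bound of Yang et al. (2026, Section 5.2) corresponds to $\gamma_1,\gamma_2=O(\sqrt m)$. Their mirror descent bound corresponds to $\gamma_1=O(1)$ and $\gamma_2=O(m)$, with $D$ replaced by $D_2=\max_t\|X_t-X^*\|_2$. Corollary 3 applies to bounds in terms of $D_2$ for methods that keep $D_2=O(D)$.

## 5 A Matching Multirate Method

Formula (1) lets each row choose its own $k$. We now show that all of these choices can be served at once. For $j=0,\dots,\kappa-1$, let $P_j$ be the projector onto the rows $i\ge2^j$, and put
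$$\nu_j=\lambda_{2^j},\qquad r_j=\lceil2^j/\tau\rceil.$$
If $E$ lies in the current span, then $P_jE=E-(I-P_j)E$ can be added to the span in $r_j$ rounds, because $(I-P_j)E$ has rank less than $2^j$. During these rounds, the method queries $0$ and ignores the answer.

If $T<5\kappa$, the method returns $0$. Otherwise it runs Algorithm 1 with
$$N=\Big\lfloor\frac T{5\kappa}\Big\rfloor,\qquad\mathcal A=\{j:r_j\le N\},\qquad\Psi=D^2\sum_{i=1}^m\ \min_{j:\,2^j\le i}\nu_j\min\{1,r_j/N\}^p,\tag{2}$$
and $A_t=\sum_{s=1}^ts^{p-1}$. For $p=1$, we set $\eta=\sqrt{\Psi/\kappa}$ and $\theta=\infty$. For $p=2$, we set $\eta=1/(4\kappa)$ and $\theta=8\kappa N\Psi$. Here $t$ counts iterations, each of which may take several rounds.

> **Algorithm 1** (Multirate low-rank preconditioning)
>
> Initialize $Y_0=Z_0=0$, and $E_j=0$ for $j\in\mathcal A$. For $t=1,\dots,N$:
>
> 1. Query $X_t=(A_{t-1}Y_{t-1}+t^{p-1}Z_{t-1})/A_t$ and receive $G_t$.
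> 2. Add $t^{p-1}G_t$ to every buffer $E_j$.
> 3. Set $Z_t=Z_{t-1}-\sum_j\eta P_jE_j/(\nu_jr_j^p)$, summing over the $j\in\mathcal A$ for which $r_j$ divides $t$. Reset these buffers to $0$.
> 4. Compute $q_{t,j}=t^{2p-2}\|P_jG_t\|_F^2/\nu_j$ and $F_t=\{j\in\mathcal A:q_{t,j}>\theta r_j\}$.
> 5. Set $Y_t=X_t-\kappa^{-1}\sum_{j\in F_t}P_jG_t/\nu_j$.
>
> Return $Y_N$.

The averaging in Step 1 follows linear coupling (Allen-Zhu and Orecchia, 2017) and anytime online-to-batch conversion (Cutkosky, 2019). The sum over nested subspaces resembles multilevel preconditioning (Bramble et al., 1990). The unequal update rates resemble non-uniform coordinate descent (Allen-Zhu et al., 2016). The threshold in Step 4 replaces random sampling: an expensive descent step is taken only when its progress pays for the rounds it uses.

**Theorem 4.** *For $p\in\{1,2\}$ and all $L,n,T$, the method above uses at most $T$ rounds on every $f\in\mathcal F_p$, and it shows that*
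$$\mathcal E_p(L)\le C\,\big(\kappa^{p+1}D^2\Phi_p\big)^{p/2}.$$

**Remark 4.** Algorithm 1 knows $L$ and stores $\kappa$ buffers. Its purpose is to show that Theorem 1 is tight, and we do not propose it as a memory-efficient optimizer.

Together, Theorems 1 and 4 identify the spectra for which sketching is nearly free.

**Corollary 5.** *Let $\lambda_i=i^{-\alpha}$ for a fixed $\alpha>1$, let $T\ge\lceil m/\tau\rceil$, and let $n\ge100(m+\kappa\tau T)$. Up to powers of $\kappa$ and constants depending on $\alpha$, we have $\mathcal E_p(L)=(\chi D^2/T^p)^{p/2}$, where*
$$\chi=\begin{cases}1+m\,\tau^{-\alpha},&\alpha\le p,\\ 1+m^{p+1-\alpha}\,\tau^{-p},&p<\alpha<p+1,\\ 1,&\alpha\ge p+1.\end{cases}$$

**Remark 5.** Full preconditioning has $\chi=O(1)$ for every $\alpha>1$. For smooth objectives and fixed $\tau$, a sketched method needs cubic decay to avoid a polynomial loss in $m$.

## 6 Analysis

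We first construct the hard instance and then prove the results in order.

### 6.1 The Hard Instance

**Lemma 6.** *Let $J\ge0$ be an integer with $2^J\le T$. Put $\ell_j=2^j$ for $1\le j\le J$, and $\ell_{J+1}=2^J$. Let $R_1,\dots,R_{J+1}$ be disjoint nonempty sets of rows, and define*
$$k_j=|R_j|,\qquad\omega_j=\min_{i\in R_j}\lambda_i,\qquad\epsilon_j=\frac{\tau(\ell_j-1)}{k_j},\qquad\Theta_p=\sum_{j=1}^{J+1}\frac1{\ell_j^p\,\omega_j}.$$
*If $\sum_j\epsilon_j\le1/2$ and $n\ge m+\tau T+3T\max_jk_j/\ell_j$, then*
$$\mathcal E_p(L)\ge c\,\Big(\frac{D^2k_{J+1}}{T^p\,\Theta_p}\Big)^{p/2}.$$

*Proof.* Let $T'$ be the smallest integer greater than $T$ such that $2^J$ divides $T'-1$. Then $T'\le2T$. All time indices below lie in $[T']$.

A *$j$-cell* is an interval $\{u\ell_j+1,\dots,(u+1)\ell_j\}$, where $u\ge0$ is an integer. At most $3T/\ell_j$ of the $j$-cells meet $[T']$. If $t_0$ is the first element of the $j$-cell containing $t$, define
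$$g_j(t)=1-\tau(t-t_0)/k_j\ \in\ [1-\epsilon_j,1].$$
This will be the fraction of the scale-$j$ component that survives at time $t$.

**Step 1: amplitudes that restore orthogonality.** We define functions $h_j,a_j,b_j$ of $t$. Start with $h_{J+1}=1$, $a_J=1$ and $b_J=g_{J+1}$. For $j=J,\dots,1$, set
$$(h_j,\ a_{j-1},\ b_{j-1})=\begin{cases}\big(a_j,\ \ a_j,\ \ \tfrac12(b_j+a_jg_j)\big)&\text{on the first half of each $j$-cell},\\[2pt] \big(-b_j/g_j,\ \ \tfrac12(a_j+b_j/g_j),\ \ b_j\big)&\text{on the second half}.\end{cases}\tag{3}$$
If all $g_j$ were equal to $1$, the $h_j$ would be the Haar signs. Define the symmetric kernels
$$\Gamma_j(s,t)=\begin{cases}\ell_j^{-1}\,h_j(s)\,h_j(t)\,g_j(\max\{s,t\})&\text{if $s,t$ lie in the same $j$-cell},\\0&\text{otherwise}.\end{cases}$$
Call singletons $0$-cells. We claim that, for $0\le j\le J$ and $s\le t$,
$$\sum_{i>j}\Gamma_i(s,t)=\begin{cases}2^{-j}a_j(s)\,b_j(t)&\text{if $s,t$ lie in the same $j$-cell},\\0&\text{otherwise}.\end{cases}\tag{4}$$
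For $j=J$ this is the definition. Assume (4) for some $j\ge1$, and add $\Gamma_j(s,t)$. The sum is zero if $s,t$ lie in different $j$-cells. Otherwise, $2^j$ times the sum takes one of three values.

- If $s$ is in the first half and $t$ is in the second, it equals $a_j(s)b_j(t)-a_j(s)b_j(t)=0$.
- If both are in the first half, it equals $a_j(s)\big(b_j(t)+a_j(t)g_j(t)\big)=2a_{j-1}(s)b_{j-1}(t)$.
- If both are in the second half, it equals $\big(a_j(s)+b_j(s)/g_j(s)\big)b_j(t)=2a_{j-1}(s)b_{j-1}(t)$.

This proves (4).

Let $\pi_j=\prod_{i>j}(1-\epsilon_i)\ge1/2$. Downward induction in (3) gives $a_j,b_j\in[\pi_j,1/\pi_j]$, and then $|h_j|\in[1/2,2]$. Together with (4) for $j=0$, this yields
$$|\Gamma_j(s,t)|\le4/\ell_j,\qquad\text{and}\qquad\textstyle\sum_j\Gamma_j\ \text{ is diagonal with positive diagonal}.\tag{5}$$

**Step 2: the kernels vary slowly.** We show that
$$\sum_{t<T'}\max_s|\Gamma_j(s,t)-\Gamma_j(s,t+1)|\le64\,T/\ell_j^2.\tag{6}$$
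For $j\le J$, call $t$ *regular* if $t$ and $t+1$ lie in the same half of a $j$-cell. For $j=J+1$, call $t$ regular if they lie in the same $j$-cell. At most $2T'/\ell_j$ indices are not regular, and each contributes at most $8/\ell_j$ by (5).

Let $t$ be regular. Then $\ell_j\ge2$, and $t$ and $t+1$ follow the same branch of (3) at every level $i$ with $j\le i\le J$. Since $g_i\ge1/2$, for every $i\ge j$ we have
$$|\log g_i(t)-\log g_i(t+1)|\le2\tau/k_i\le4\epsilon_i/\ell_j.$$
If two positive numbers each change by a factor in $[e^{-x},e^x]$, then so does their sum. By induction in (3), $\log|h_j|$ therefore changes by at most $\sum_{i\ge j}4\epsilon_i/\ell_j\le2/\ell_j$ from $t$ to $t+1$, and the sign of $h_j$ does not change. The logarithm of $g_j(\max\{s,t\})$ also changes by at most $2/\ell_j$.

Now use (5) and the inequality $|x-y|\le\max\{x,y\}\,|\log(x/y)|$ for $x,y>0$. A regular $t$ contributes at most $16/\ell_j^2$. The total is at most $32T'/\ell_j^2$, which proves (6).

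The following numbers do not depend on the method:
$$\Gamma=\sum_j\frac{\Gamma_j}{\omega_j},\qquad\delta_t=\max_s|\Gamma(s,t)-\Gamma(s,t+1)|,\qquad\gamma=D\sqrt{\frac{k_{J+1}}{12T}},\qquad\mu=\frac{\gamma}{128\,T\,\Theta_2}.$$
Put $\beta_1=\gamma$ and $\beta_{t+1}=\beta_t-\mu\delta_t$. By (6), $\sum_t\delta_t\le64T\Theta_2$. Using also (5) and $\ell_j\le T$, we obtain
$$\gamma\ge\beta_1\ge\dots\ge\beta_{T'}\ge\gamma/2,\qquad\Gamma(t,t)\le4\Theta_1\le4T\Theta_2.\tag{7}$$

**Step 3: directions that avoid the corrections.** Fix a rank-$\tau$ method. We extend its run by setting $K_t=0$ for $T<t<T'$ and $K_{T'}=\hat X$. Once $K_t$ is known, the adversary does the following for each level $j$.

- If $t$ starts a $j$-cell, it picks a matrix $W\in\mathbb R^{m\times n}$ for this cell. The rows of $W$ outside $R_j$ are zero. The rows in $R_j$ are orthonormal, and they are orthogonal to all rows of $K_1,\dots,K_t$ and of the earlier matrices $W$ of level $j$. It lets $\Pi_{t,j}$ be the coordinate projector onto $R_j$.
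- Otherwise, it keeps the current $W$. It picks a subspace of codimension exactly $\tau$ in the range of $\Pi_{t-1,j}$ that is orthogonal to all columns of $K_t$. It lets $\Pi_{t,j}$ be the orthogonal projector onto this subspace.

The first choice is possible by the assumption on $n$, because the rows of all the $K_t$ span at most $\tau T+m$ dimensions. The second is possible because $\operatorname{rank}(K_t)\le\tau$ and $k_jg_j(t)>0$. Time $T'$ starts a cell at every level, so $\hat X$ may have any rank.

With $W$ the matrix of the current $j$-cell, define
$$B_{t,j}=\Pi_{t,j}W/\sqrt{k_j},\qquad V_t=\sum_{j=1}^{J+1}\ell_j^{-1/2}\,h_j(t)\,B_{t,j}.$$
Let $s\le t$, and let $t_0$ start the $j$-cell of $t$. If $s\le t_0$, then $WK_s^\top=0$. If $s>t_0$, then $\Pi_{t,j}K_s=0$. In both cases $\langle B_{t,j},K_s\rangle=0$.

The projectors within a cell are nested, and $\Pi_{t,j}$ has rank $k_jg_j(t)$. Hence $\langle B_{s,j},B_{t,j}\rangle=g_j(t)$ if $s\le t$ lie in the same $j$-cell. For different cells, the inner product is zero. Different levels occupy different rows, so $\langle V_s,V_t\rangle=\sum_j\Gamma_j(s,t)$. By (5), the $V_t$ are nonzero, and
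$$V_t\ \perp\ \operatorname{span}\{V_1,\dots,V_{t-1},K_1,\dots,K_t\}.\tag{8}$$
Let $\tilde L\preceq L$ be obtained from $L$ by lowering the diagonal entries in each $R_j$ to $\omega_j$. The same computation gives $\langle V_s,\tilde L^{-1}V_t\rangle=\Gamma(s,t)$. In particular, $\Gamma$ is positive definite.

Let $H\le3T/2^J$ be the number of cells of level $J+1$ that meet $[T']$. Define $X^*$ as $D/\sqrt H$ times the sum of their matrices $W$. Then $X^*X^{*\top}$ is $D^2$ times a projector, so $\|X^*\|_2=D$. For every $t$,
$$\langle V_t,X^*\rangle=D\sqrt{\frac{k_{J+1}}{2^JH}}\ g_{J+1}(t)\ \ge\ \gamma.\tag{9}$$

**Step 4: the objective.** For $t\le T'$, define
$$f_t(X)=\frac1{2\sqrt{\Theta_1}}\max\Big\{0,\ \max_{s\le t}\big(\beta_s-\langle V_s,X\rangle\big)\Big\}\qquad(p=1),$$
$$f_t(X)=\max_{w\in\mathbb R^t_{\ge0},\ \|w\|_1\le\mu}\Big\{\sum_{s\le t}w_s\big(\beta_s-\langle V_s,X\rangle\big)-\frac12\sum_{r,s\le t}w_rw_s\Gamma(r,s)\Big\}\qquad(p=2).$$
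Let $f=f_{T'}$. In both cases $f$ is convex and nonnegative, and $f(X^*)=0$ by (7) and (9). For $p=1$, we have $\|V_s\|_{L^{-1}}^2\le\Gamma(s,s)\le4\Theta_1$, so $f\in\mathcal F_1$.

For $p=2$, the maximizer $w$ is unique. By Danskin's theorem, $f$ is differentiable with gradient $-\sum_sw_sV_s$. Let $w,w'$ be the maximizers at $X,X'$, and let $G,G'$ be the gradients. Adding the two first-order optimality conditions gives $(w-w')^\top\Gamma(w-w')\le\langle G-G',X-X'\rangle$. Therefore
$$\|G-G'\|_{L^{-1}}^2\le\|G-G'\|_{\tilde L^{-1}}^2\le\langle G-G',X-X'\rangle\le\|G-G'\|_{L^{-1}}\|X-X'\|_L,$$
and $f\in\mathcal F_2$.

**Step 5: consistency of the answers.** In round $t\le T$, the adversary constructs $V_t$ and answers according to $f_t$. For $p=1$, it returns the gradient of the active affine piece of least index, where the zero piece has index $0$. Thus $G_t\in\operatorname{span}\{V_1,\dots,V_t\}$. By (8),
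$$\langle V_s,X_t\rangle=0\qquad\text{for all }s\ge t.$$
We check that these answers are also those of $f$. For $p=1$, no piece of index $s>t$ exceeds piece $t$ at $X_t$, because $\beta_s\le\beta_t$. The value and the least active index are therefore unchanged.

For $p=2$, consider the maximization that defines $f(X_t)$, and let $t\le s<T'$. At every feasible $w$, the derivative in the direction $e_s-e_{s+1}$ is
$$\beta_s-\beta_{s+1}-\sum_rw_r\big(\Gamma(r,s)-\Gamma(r,s+1)\big)\ \ge\ \mu\delta_s-\mu\delta_s=0.$$
If the maximizer had $w_{s+1}>0$, moving this mass to index $s$ would give a second maximizer. Hence the maximizer is supported on $[t]$, and $f$ and $f_t$ have the same value and gradient at $X_t$.

**Step 6: the error.** Run on $f$, the method therefore returns $\hat X=K_{T'}$, and $\langle V_{T'},\hat X\rangle=0$ by (8). For $p=1$,
$$f(\hat X)\ge\frac{\gamma}{4\sqrt{\Theta_1}}=\Big(\frac{D^2k_{J+1}}{192\,T\,\Theta_1}\Big)^{1/2}.$$
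For $p=2$, taking $w=\mu e_{T'}$ and using (7) gives
$$f(\hat X)\ge\frac{\mu\gamma}2-2\mu^2T\Theta_2\ge\frac{\mu\gamma}4=\frac{D^2k_{J+1}}{6144\,T^2\,\Theta_2}.$$
Since $f(X^*)=0$, the lemma follows. ∎

### 6.2 Proof of Theorem 1

Choose $i$ that maximizes $i\phi_i$. Since $\sum_{k\le m}1/k\le\kappa$, we have $i\phi_i\ge\Phi_p/\kappa$. Let $J$ be the largest integer with
$$2^J\le\min\big\{T,\ \max\{1,\ i/(16\kappa\tau)\}\big\}.$$
Then $J+1\le\kappa$. By maximality,
$$T<2^{J+1}\qquad\text{or}\qquad i<32\kappa\tau\,2^J.\tag{10}$$
Let $R_1,\dots,R_J$ be consecutive blocks of rows, starting at row $1$, with $k_j=4\kappa\tau2^j$. Block $j$ ends at a row $i_j\le8\kappa\tau2^j\le i/2$. Let $R_{J+1}$ consist of the remaining rows up to $i$, so that $k_{J+1}\ge i/2$.

We verify the hypotheses of Lemma 6. For $j\le J$, we have $\epsilon_j\le1/(4\kappa)$. Moreover, $\epsilon_{J+1}=0$ if $J=0$, and $\epsilon_{J+1}\le1/(8\kappa)$ otherwise. Hence $\sum_j\epsilon_j\le1/4$. By (10), $3Tk_j/\ell_j\le\max\{6m,96\kappa\tau T\}$ for every $j$, so $n$ is large enough.

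For $j\le J$, taking $k=i_j$ in (1) gives $\phi_i\le\omega_j(8\kappa\ell_j/T)^p$. Taking $k=i$ and using (10) gives $\phi_i\le\omega_{J+1}(32\kappa\ell_{J+1}/T)^p$. Thus $T^p\Theta_p\le\kappa(32\kappa)^p/\phi_i$, and
$$\frac{k_{J+1}}{T^p\Theta_p}\ge\frac{i\phi_i}{2\kappa(32\kappa)^p}\ge\frac{c\,\Phi_p}{\kappa^{p+2}}.$$
Lemma 6 completes the proof. ∎

### 6.3 Proof of Theorem 2

**Lower bound.** Let $J_0$ be the largest integer with $4^{J_0}\le\max\{1,m/(32\tau)\}$. For $1\le j\le J_0$, give $L$ a block of $8\tau3^j$ eigenvalues equal to $(2/7)^j/\tau$. If $J_0\ge1$, these blocks use at most $12\tau3^{J_0}\le m/2$ rows. Set all remaining eigenvalues to $1/m$. Then
$$\operatorname{tr}(L)\le8\sum_{j\ge1}(6/7)^j+1=49.$$

We apply Lemma 6 with $J=\min\{J_0,\lfloor\log_2T\rfloor\}$. Take $R_1,\dots,R_J$ to be the first $J$ blocks, and take $R_{J+1}$ to be the rows outside all $J_0$ blocks. Then $k_{J+1}\ge m/2$, and
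$$\sum_j\epsilon_j\le\frac18\sum_{j\ge1}(2/3)^j+\frac1{16}<\frac12,\qquad\frac m{4^J}\le128\tau+\frac{4m}{T^2}.$$
The second inequality gives $k_{J+1}/\ell_{J+1}\le12\sqrt{m\tau}+2m/T$. For $j\le J$, we have $k_j/\ell_j\le8\tau2^{J_0}\le2\sqrt{m\tau}$. Hence $n$ is large enough. Finally,
$$\Theta_2\le\tau\sum_{j\ge1}(7/8)^j+\frac m{4^J}\le135\tau+\frac{4m}{T^2}.$$
Lemma 6 yields
$$\mathcal E_2(L)\ge\frac{cD^2m}{135\tau T^2+4m}\ge cD^2\min\Big\{1,\frac m{\tau T^2}\Big\}.$$
Since $\mathcal E_2(sL)=s\,\mathcal E_2(L)$ for $s>0$, rescaling $L$ to have trace $\Lambda$ proves the claim.

**Upper bound.** Returning $0$ gives error at most $\|X^*\|_L^2/2\le\Lambda D^2/2$. For the other bound, let $M=\operatorname{diag}(\max\{\lambda_i,\Lambda/\tau\})\succeq L$. Fewer than $\tau$ eigenvalues of $L$ exceed $\Lambda/\tau$, so $M^{-1}$ is a multiple of $I$ plus a matrix of rank at most $\tau$. The accelerated gradient method in the norm $\|\cdot\|_M$, started at $0$, is therefore a rank-$\tau$ method.

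On a convex function that is $1$-smooth in this norm, its error after $T$ gradients is at most $2\|X^*\|_M^2/(T+1)^2$. This is Theorem 4.4 of Beck and Teboulle (2009), applied in the variable $M^{1/2}X$. It remains to note that $\|X^*\|_M^2\le D^2\operatorname{tr}(M)\le2m\Lambda D^2/\tau$. ∎

### 6.4 Proof of Corollary 3

Take $\lambda_i=1/i$ and $p=1$. Since $m\le\tau T$, we have $\phi_i\ge1/(\tau T)$ for all $i$. Theorem 1 gives $\mathcal E_1(L)\ge cD\sqrt{m/(\tau T\kappa^3)}$.

For every $f\in\mathcal F_1$, we have $\operatorname{tr}(L^{-1}S_T)\le T$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(S_T^{1/2})\le\sqrt{\operatorname{tr}(L)\operatorname{tr}(L^{-1}S_T)}\le\sqrt{\kappa T}.$$
We bound $\rho_{1:T}$ by the standard argument of Ghashami et al. (2016). The matrices $\Delta_t=C_{t-1}+G_tG_t^\top-C_t$ satisfy $0\preceq\Delta_t\preceq\rho_tI$, $\operatorname{tr}(\Delta_t)\ge\tau\rho_t$, and $\sum_t\Delta_t\preceq S_T$. Let $k=\lfloor\tau/2\rfloor$, and let $P$ project onto the rows after the $k$-th. Then
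$$(\tau-k)\rho_{1:T}\le\sum_t\operatorname{tr}(P\Delta_t)\le\operatorname{tr}(PS_T)\le T\lambda_{k+1},$$
so $\rho_{1:T}\le4T/\tau^2$. The assumed guarantee now gives $\mathcal E_1(L)\le D(\gamma_1\sqrt\kappa+2\gamma_2/\tau)/\sqrt T$. Comparing this with the lower bound proves the corollary. ∎

### 6.5 Proof of Theorem 4

We always have $\phi_i\ge\lambda_i/T^p$. If $T<5\kappa$, the output $0$ thus has error at most $(D^2\operatorname{tr}(L))^{p/2}\le((5\kappa)^pD^2\Phi_p)^{p/2}$. From now on, let $T\ge5\kappa$, so that $N\ge T/(10\kappa)$.

**Comparing $\Psi$ with $\Phi_p$.** Given $k\le\lceil i/2\rceil$, let $2^j$ be the smallest power of two that is at least $k$. Then $2^j\le2k-1\le i$, $\nu_j\le\lambda_k$, and $r_j\le2\lceil k/\tau\rceil$. The $i$-th summand in (2) is therefore at most $(2T/N)^p\phi_{\lceil i/2\rceil}$, and
$$\Psi\le2\,(20\kappa)^pD^2\Phi_p.\tag{11}$$

**The comparator.** Assign each row to a level $j$ that attains its minimum in (2). Let $U_j$ agree with $X^*$ on the rows assigned to $j$ and vanish elsewhere. Then $P_jU_j=U_j$. Put $U=\sum_{j\in\mathcal A}U_j$. Every row of $X^*$ has norm at most $D$, and $\lambda_i\le\nu_j$ whenever $2^j\le i$. Hence
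$$\Psi'+\|X^*-U\|_L^2\le\Psi,\qquad\text{where }\ \Psi'=\sum_{j\in\mathcal A}\nu_j(r_j/N)^p\,\|U_j\|_F^2.\tag{12}$$

**A regret bound.** Write $Z_t=\sum_{j\in\mathcal A}Z_{t,j}$, where $Z_{t,j}$ collects the updates of level $j$. Split $[N]$ into consecutive batches of length $r_j$, the last of which may be shorter. The matrix $Z_{t-1,j}$ lies in the range of $P_j$ and is constant as $t$ ranges over a batch.

From one batch to the next, it performs online gradient descent with step size $\eta_j=\eta/(\nu_jr_j^p)$ on the batch sums $\Sigma=\sum_{t\in\text{batch}}t^{p-1}P_jG_t$. Telescoping the squared distances to $U_j$ gives
$$\sum_tt^{p-1}\langle G_t,Z_{t-1,j}-U_j\rangle\le\frac{\|U_j\|_F^2}{2\eta_j}+\frac{\eta_j}2\sum_{\text{batches}}\|\Sigma\|_F^2.$$
By the Cauchy–Schwarz inequality, $\|\Sigma\|_F^2\le r_j\nu_j\sum_{t\in\text{batch}}q_{t,j}$. Convexity and Step 1 of the algorithm give
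$$A_tf(X_t)-A_{t-1}f(Y_{t-1})-t^{p-1}f(U)\le t^{p-1}\langle G_t,Z_{t-1}-U\rangle.$$
Summing over $t$ and over the levels, we obtain
$$A_N\big(f(Y_N)-f(U)\big)\le\frac{N^p\Psi'}{2\eta}+\frac\eta2\sum_{t}\sum_{j\in\mathcal A}\frac{q_{t,j}}{r_j^{p-1}}-\sum_tA_t\big(f(X_t)-f(Y_t)\big).\tag{13}$$

**The non-smooth case.** Here $F_t=\emptyset$, $Y_t=X_t$, $A_N=N$, and $q_{t,j}\le\|G_t\|_{L^{-1}}^2\le1$. Thus (13) gives $f(Y_N)-f(U)\le\sqrt{\kappa\Psi}$. By (12), $f(U)-f(X^*)\le\sqrt\Psi$. The error is at most $2\sqrt{\kappa\Psi}$.

**The smooth case.** Since $\|P_jG_t\|_L^2\le\nu_j\|P_jG_t\|_F^2$, smoothness gives
$$f(X_t-P_jG_t/\nu_j)\le f(X_t)-\|P_jG_t\|_F^2/(2\nu_j).$$
The point $Y_t$ is a convex combination of $X_t$ and these points, with weight $1/\kappa$ on each $j\in F_t$. As $A_t\ge t^2/2$, it follows that
$$A_t\big(f(X_t)-f(Y_t)\big)\ge\frac1{4\kappa}\sum_{j\in F_t}q_{t,j}.$$
Recall that $\eta=1/(4\kappa)$. In the last two terms of (13), a pair $(t,j)$ with $j\in F_t$ contributes at most $-q_{t,j}/(8\kappa)\le-\theta r_j/(8\kappa)$. Every other pair contributes at most $\theta/(8\kappa)$, and there are at most $\kappa N$ pairs.

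Let $Q=\sum_t\sum_{j\in F_t}r_j$. Add the inequality $A_N(f(U)-f(X^*))\le N^2\|X^*-U\|_L^2/2$ to (13), and use (12) and $\theta=8\kappa N\Psi$. This yields
$$A_N\big(f(Y_N)-f(X^*)\big)+N\Psi\,Q\le3\kappa N^2\Psi.$$
Both terms on the left are nonnegative. Hence the error is at most $6\kappa\Psi$, and $Q\le3\kappa N$.

**Counting rounds.** Step 1 uses $N$ rounds in total. Step 3 uses at most $\sum_{j\in\mathcal A}\lfloor N/r_j\rfloor r_j\le\kappa N$ rounds. Step 5 uses at most $Q\le3\kappa N$ rounds when $p=2$, and none when $p=1$. The total is at most $5\kappa N\le T$. The theorem now follows from (11). ∎

### 6.6 Proof of Corollary 5

Since $T\ge\lceil m/\tau\rceil$, we have $T^p\phi_i=\min_{k\le i}k^{-\alpha}\lceil k/\tau\rceil^p$. For $i\le\tau$, this equals $i^{-\alpha}$, and these terms sum to $\Theta(1)$. For $i>\tau$, it lies within a factor $2^p$ of $\min_{\tau\le k\le i}k^{p-\alpha}\tau^{-p}$. This minimum equals $\tau^{-\alpha}$ if $\alpha\le p$, and $i^{p-\alpha}\tau^{-p}$ otherwise. Summing over $i$ gives $T^p\Phi_p=\Theta(\chi)$, with an additional factor of at most $\kappa$ when $\alpha=p+1$. Theorems 1 and 4 complete the proof. ∎

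## 7 Conclusion and Future Work

We have determined the cost of restricting a matrix optimizer to gradient steps and rank-$\tau$ corrections. Up to logarithmic factors, the minimax error is $D\sqrt{\Phi_1}$ for non-smooth objectives and $D^2\Phi_2$ for smooth ones. In the worst smooth case, the error is larger than that of full preconditioning by a factor $\Theta(\min\{T^2,m/\tau\})$. No deterministic choice of sketch, step size or momentum removes this factor.

Three questions remain. First, our lower bounds concern deterministic methods, and we do not determine whether random corrections can do better. Second, the lower bounds apply to stochastic problems because the noise may be zero, but we have not characterized how the rank interacts with the noise term in the smooth case. Third, Algorithm 1 knows $L$. It would be useful to attain the same rates with a sketch learned from the gradients.
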